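# CUMIN: Private Online False Discovery Rate Control with Correlated Discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private multiple testing procedures pay for every discovery. To make $c$ discoveries they add noise of order at least $\sqrt c$, which is unavoidable for independent features. In many applications, however, discoveries come in large correlated groups. The correlations are unknown in advance, and they are as sensitive as the rest of the data.

We show that the price of privacy is set by the *effective* number of discoveries, which we define through ridge leverage scores of the private data. We give a polynomial-time online procedure that is private on every database, has no cap on rejections, and controls the false discovery rate (FDR) under arbitrary dependence. Its error is the square root of the effective number divided by $\varepsilon$, up to logarithms, with no dependence on the data universe. For Gaussian data and fixed $\varepsilon$, its sample complexity is optimal up to logarithms for every covariance spectrum, even among offline procedures.

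## 1 Introduction

Large studies rarely make their discoveries one at a time. In a genetic association study, a causal variant makes its neighbors significant as well. In brain imaging, one active region produces thousands of significant voxels. Geneticists have long allowed for this by computing an *effective number of tests* from the eigenvalues of a correlation matrix [LJ05].

Aggregate results from such studies can identify participants [H+08], which motivates testing under differential privacy [DMNS06]. Existing private procedures make no comparable allowance: a thousand nearly identical discoveries cost as much as a thousand unrelated ones. With $n$ participants, the noise overtakes the sampling error after about $n$ discoveries and hides all signals after about $n^2$.

There are three obstacles to doing better. The correlations must be taken from the private data, and there are far too many to estimate privately. A single unusual record can violate them. Finally, in online testing each decision is due before the later features have been seen.

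**Related Work.** Private FDR control was introduced by Dwork, Su and Zhang [DSZ21] and developed offline in [XC23, KGX26]. Zhang, Kamath and Cummings [ZKC21] gave the first online procedure, PAPRIKA. It takes a cap $c$ on the number of rejections and uses the sparse vector technique [DR14] with noise proportional to $c$. Its power is studied experimentally. Advanced composition reduces the noise of the sparse vector technique to order $\sqrt c$, which is necessary in the worst case [BUV14, SU17]. Refinements of the technique charge only for borderline queries [BSU17, CL23], or charge only the individuals who contribute to a query [KMS21]. They do not exploit correlation among queries to which everyone contributes.

Correlation is exploited by the online factorization mechanisms of [NTU26, NT26]. Their error depends on a factorization norm of the queries over the data universe $\mathcal D$, and on $\log|\mathcal D|$. When a record consists of $k$ unrestricted features, both quantities are polynomial in $k$. Evaluating the norm on the observed records cannot remove this dependence. That norm is always at most $\sqrt n$, whereas error of order $n$ is necessary once $k$ is somewhat larger than $n^2$ [BUV14]. The same objection applies to hereditary discrepancy.

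Noise shaped by the private covariance has been used for offline mean estimation when $n$ exceeds the dimension [BHS23, KDH23]. Dagan et al. [DJY+24] treat anisotropic data in higher dimension. Gaucher et al. [GLS+26] show that an unknown covariance can force the error to depend on the dimension, and our lower bound is a testing counterpart of that phenomenon.

**Our Results.** Our algorithm, Calibrated Uncapped Multiple INference (CUMIN), is presented in Section 3. It applies to tests based on sums of bounded scores, which include both examples in [ZKC21].

- CUMIN is $(\varepsilon,\delta)$-differentially private for all databases and all adaptive analysts (Theorem 1).
- Its error is $\tilde O(\sqrt{c_{\rm eff}}/\varepsilon)$, where $c_{\rm eff}$ is the effective number of borderline discoveries so far (Theorem 2). This number need not be known. It never exceeds the actual number, and it can stay bounded while the actual number grows.
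- It controls the FDR at all times under arbitrary dependence. It also makes every rejection that its non-private counterpart makes on slightly lowered statistics (Theorem 3).

To our knowledge, this is the first sparse vector algorithm that adapts to correlations present only in the private data with no dependence on the universe.

Section 4 shows that this use of correlation is optimal. Suppose the data are Gaussian and the covariance of the non-null features has eigenvalues bounded by $\sigma_1\ge\sigma_2\ge\cdots$. For fixed $\varepsilon$, the number of samples needed to discover effects of size $\mu$ is, up to logarithmic factors,

$$\frac1{\mu^2}+\min_{r\ge1}\Big\{r+\frac1\mu\Big(r+\sum_{l>r}\sigma_l\Big)^{1/2}\Big\}.$$

CUMIN attains this bound online without knowing the spectrum. No offline procedure does better, even with the spectrum given (Theorem 5).

## 2 Preliminaries

### 2.1 Background on Differential Privacy

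A database is $D=(D_1,\dots,D_n)\in\mathcal D^n$, where $\mathcal D$ is arbitrary. Two databases are *neighbors* if they differ in at most one record.

**Definition 1** ([DMNS06]). An interactive algorithm is $(\varepsilon,\delta)$-differentially private if, for every analyst, all neighbors $D,D'$ and every set $\mathcal S$ of transcripts,
$$\Pr\nolimits_D(\mathcal S)\le e^\varepsilon\Pr\nolimits_{D'}(\mathcal S)+\delta.$$

It suffices to show that the log-likelihood ratio of the transcript between $D$ and $D'$ exceeds $\varepsilon$ with probability at most $\delta$ under $D$.

We will use the following standard inequality. If a martingale starts at $0$ and has conditionally Gaussian increments whose conditional variances always sum to at most $v$, then

$$\Pr\Big(\sup_t|N_t|>x\Big)\le2e^{-x^2/2v}.\tag{1}$$

Throughout, $\varepsilon\le1$, $\delta\le1/40$, there are at most $k$ hypotheses, and $C$ denotes absolute constants. We set

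$$L=\log\frac{16nk^2}{\delta},\qquad b=\frac{300L}{\varepsilon},\qquad K=\lceil2bL\rceil,\qquad h=\frac1{100K}.$$

Thus $K=O(L^2/\varepsilon)$ and $L>6$.

### 2.2 Background on Online False Discovery Rate Control

A hypothesis comes with a score $q:\mathcal D\to[-1,1]$, a statistic $S_q=\sum_jq(D_j)$, and nonincreasing critical values $T_q(u)$. If the hypothesis is null, then $\Pr(S_q>T_q(u))\le u$ for all $u\in(0,1)$.

In round $t$ the analyst presents a score $q_t$. We write $x_t=(q_t(D_j))_{j\le n}$ for its *column* and $S_t$ for the sum of that column. In the *pool model*, hypotheses are taken without repetition from a fixed pool of size $k$, in an adaptively chosen order. The algorithm is not told the pool, and the statistics may be arbitrarily dependent.

Let $\mathcal R(t)$ be the set of hypotheses rejected by time $t$, and let $\mathcal H^0$ be the set of nulls. Then
$$\mathrm{FDP}(t)=\frac{|\mathcal H^0\cap\mathcal R(t)|}{\max\{1,|\mathcal R(t)|\}},\qquad \mathrm{FDR}(t)=\mathbb E\,\mathrm{FDP}(t).$$

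Our non-private benchmark is the LOND rule [JM15], with the harmonic correction for dependence [BY01, ZRJ21]. Fix a level $\alpha\in[2\delta,1)$ and an integer $m\in[1,k]$. Put $\alpha_0=(\alpha-\delta)/(kH_m)$, where $H_m=\sum_{l\le m}1/l$. The rule rejects when $S_t>T_t$, where

$$T_t=T_{q_t}\big(\alpha_0\min\{|\mathcal R(t-1)|+1,\,m\}\big).\tag{2}$$

The parameter $m$ limits how far earlier discoveries can relax the threshold. It does not limit the number of rejections. We write $\mathcal R^\Delta(t)$ for the rejections of this rule on the same sequence of hypotheses when every statistic is lowered by $\Delta$.

## 3 Private online false discovery rate control with correlated discoveries

Let $Z$ be a matrix with rows $z_1,\dots,z_n$, one for each individual. Its largest ridge leverage score is
$$\ell_\lambda(Z)=\max_j\,z_j^\top(\lambda I+Z^\top Z)^{-1}z_j,$$
taken to be $0$ if $Z$ has no columns. As $\lambda$ grows, $\ell_\lambda$ is nonincreasing and $\lambda\ell_\lambda$ is nondecreasing.

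**Definition 2** (Effective number). The number $c_{\rm eff}(Z)$ is the least $E\ge1$ such that $\ell_\lambda(Z)\le\min\{h,E/\lambda\}$ for some $\lambda\ge n$. The number $c_{\rm ad}(Z)$ is defined in the same way, with the further requirement $\ell_\lambda(Z)\le\sqrt E/n$.

Neither number decreases when columns are appended, by Lemma 3(b). If $Z$ has $c\ge1$ columns with entries in $[-1,1]$, then
$$c_{\rm eff}\le c_{\rm ad}\le\max\{1,\max_j\|z_j\|^2\}\le c.$$

To interpret the definition, let $\hat\sigma_l$ be the eigenvalues of $Z^\top Z/n$. At $\lambda=n$, the average leverage is $n^{-1}\sum_l\hat\sigma_l/(1+\hat\sigma_l)$. So when leverage is small and evenly spread, $c_{\rm eff}$ is of order $\sum_l\min\{1,\hat\sigma_l\}$.

More generally, suppose $\ell_\lambda\le r/n+V/\lambda$ with $1\le r\le hn/2$. This is typical of data with $r$ latent factors and total residual variance $V$. Then $c_{\rm eff}=O(r+V)$ and $c_{\rm ad}=O(r^2+V)$, however many columns there are.

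The algorithm uses two subroutines.

*A three-valued comparison.* $\mathrm{Ask}(z)$ returns $y\in\{-1,0,1\}$ with probability $e^{yz}/(1+2\cosh z)$. The output $0$ means that the comparison is borderline. This is a smooth form of the boundary wrapper of Cohen and Lyu [CL23].

*Stable weights.* Fix $\lambda>0$, $\kappa\ge20K$ and a matrix with rows $z_j$. For $U\subseteq[n]$ let $G_U=\lambda I+\sum_{j\in U}z_jz_j^\top$. Call $U$ *$\rho$-good* if $\rho z_jz_j^\top\preceq G_U$ for all $j\in U$. Unions of $\rho$-good sets are $\rho$-good, so there is a largest one, $U_\rho$. It can be found by repeatedly deleting rows that violate the condition.

Let $e_j$ be the least $u\in\{0,\dots,2K-1\}$ with $j\in U_{\kappa-u}$, and let $e_j=2K$ if there is none. The *weights* and the *outlier score* of the matrix are
$$s_j=\min\{1,\,2-e_j/K\},\qquad\omega=\min\big\{u\in\{0,\dots,2K\}:\ |\{j:e_j>u\}|\le u\big\}.$$
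This is a ridge version of the construction of Brown, Hopkins and Smith [BHS23].

---

**Algorithm 1: CUMIN$(\alpha,m,k,\varepsilon,\delta)$**

Keep a budget $B$, initially $1$. Keep a matrix $Z$ of stored columns, with rows $z_j$, and a vector $a$ of their noisy sums, both initially empty. At all times let $\lambda=B\kappa$, where
$$\kappa=\max\{n/B,\,20K\}\ \ \text{(standard tuning)}\quad\text{or}\quad\kappa=\max\{n/\sqrt B,\,20K\}\ \ \text{(adaptive tuning)}.$$

In each round $t$, receive $q_t$, compute $T_t$ from (2), and do the following.

1. If $B<k$, let $\omega$ be the outlier score of $[Z,x_t]$ and call $\mathrm{Ask}((\omega-K/2)/b)$. Unless it returns $-1$, double $B$ and empty $Z$ and $a$.
2. Let $s$ be the weights of $[Z,x_t]$. Compute
$$\beta=\Big(\lambda I+\sum_js_jz_jz_j^\top\Big)^{-1}\sum_js_jx_{tj}z_j,\qquad\hat S_t=\sum_js_jx_{tj}+\beta^\top\Big(a-\sum_js_jz_j\Big).$$
3. Draw $Y_t=\mathrm{Ask}\big((\hat S_t-T_t-12K\sqrt B)/(b\sqrt B)\big)$. Reject if $Y_t=1$.
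4. If $Y_t=0$, append $x_t$ to $Z$ and append $\hat S_t+\zeta_t$ to $a$, where $\zeta_t\sim N(0,b^2B)$.

---

The transcript may include $a$ and all outputs of Ask. A *phase* is a period during which $B$ is constant. There are at most $\lceil\log_2k\rceil+1\le\min\{k,2L\}$ phases. Under both tunings, $\lambda\ge n$.

The savings come from Step 2. Survey samplers know $\hat S_t$ as the calibration, or generalized regression, estimator [DS92], and use it to import accurate external totals. We use it to import noise that has already been paid for. If $x_t$ is nearly a linear combination of the stored columns, then $\hat S_t$ is nearly the same combination of the public numbers $a$.

The coefficients $\beta$ are never released. Given $a$, an individual affects $\hat S_t$ in proportion to their regression residual. Storing the column raises their leverage by about the squared residual divided by $\lambda$. The squared sensitivities therefore telescope to about $\lambda$ times the leverage, which is at most about $\lambda/\kappa=B$.

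That argument fails for individuals of high leverage, so the weights remove them gradually. Step 1 raises the budget when there are too many such individuals. The main difficulty is that the weights change over time and depend on the other records, while $a$ still reflects the old weights. Lemma 1 below controls these effects.

**Theorem 1.** Under either tuning, CUMIN is $(\varepsilon,\delta)$-differentially private for any $k$ adaptively chosen scores.

**Theorem 2.** Fix any database, and run the standard tuning in the pool model. With probability at least $1-\delta$, both of the following hold.

(a) Every rejection has $S_t>T_t$.

(b) Let $t\le k$ and $E\ge1$ be arbitrary, and put $\Delta=170K\sqrt E$. Suppose that the columns $x_u$ with $u<t$ and $T_u<S_u<T_u+\Delta$ form a matrix with $c_{\rm eff}\le E$. Then every hypothesis $u\le t$ with $S_u\ge T_u+\Delta$ is rejected.

Under the adaptive tuning, the same holds for any $k$ adaptively chosen scores, with no pool and with $c_{\rm ad}$ in place of $c_{\rm eff}$.

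Theorems 1 and 2 hold for any thresholds $T_t$ computed from the transcript. They therefore give a general replacement for the sparse vector technique on sums, with error $O(L^2\sqrt E/\varepsilon)$. With the thresholds (2), we obtain FDR control and a power guarantee.

**Theorem 3.** In the pool model with the standard tuning:

(a) $\mathbb E\sup_t\mathrm{FDP}(t)\le\alpha$. In particular, the FDR is at most $\alpha$ at every fixed or random time.

(b) On the event of Theorem 2, whenever the hypothesis of Theorem 2(b) holds,
$$\mathcal R^\Delta(t)\subseteq\mathcal R(t)\subseteq\mathcal R^0(t).$$
That hypothesis holds for all $t$ when $E$ is the effective number of the pool columns with $S_q>T_q(m\alpha_0)$.

All three theorems rest on the following lemma. Call a round *stable* if the matrix in Step 2 has outlier score less than $K$.

**Lemma 1.** Run CUMIN on $D$.

(a) Let $D'$ be a neighbor of $D$, and let $\hat S'_t$ be the value that Step 2 would compute on $D'$ from the same transcript. With probability at least $1-\delta/4$, every stable round $t$ satisfies
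$$(\hat S_t-\hat S'_t)^2+\sum_u(\hat S_u-\hat S'_u)^2\le1024B,\tag{3}$$
where the sum is over the rounds stored earlier in the same phase.

(b) In either setting of Theorem 2, with probability at least $1-\delta/2$, every stable round satisfies $|\hat S_t-S_t|\le(10K+bL)\sqrt B$.

The theorems are proved in Appendices B and C, and the lemma in Appendix D.

## 4 Power and optimality

We now take the records to be i.i.d. and use the standard tuning.

### 4.1 Testing with Bounded Observations

**Proposition 1.** Let $z$ be the vector of one record's scores on a fixed subset of the pool, and let $\Sigma=\mathbb Ezz^\top$. Suppose that $z^\top(\Sigma+\nu I)^{-1}z\le d$ almost surely, where $\nu,d\ge1$, and that $n\ge2d/h$. Then with probability at least $1-\delta$, the corresponding columns have $c_{\rm eff}\le2\nu d$.

*Proof.* We use the matrix Chernoff bound [Tro12]. If independent positive semidefinite matrices of dimension at most $k$ have norm at most $R$ and means summing to $nI$, then their sum is $\succeq(n/2)I$ except with probability $ke^{-n/8R}$.

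Apply this to $(\Sigma+\nu I)^{-1/2}(z_jz_j^\top+\nu I)(\Sigma+\nu I)^{-1/2}$, with $R=2d$. Except with probability $ke^{-L}\le\delta$, we get $\nu nI+Z^\top Z\succeq(n/2)(\Sigma+\nu I)$. Hence $\ell_{\nu n}\le2d/n\le h$. ∎

The quadratic form in the proposition has mean $\operatorname{tr}\Sigma(\Sigma+\nu I)^{-1}$. When $m=1$, no null is significant with probability at least $1-\alpha$, so it is enough to apply the proposition to the non-null scores.

### 4.2 Testing with Gaussian Observations

Let the records be $\xi_j\sim N(\theta,\Sigma)$ in $\mathbb R^k$, and let the $i$th null hypothesis be $\theta_i\le0$. Fix $\sigma_1\ge\dots\ge\sigma_k\ge0$ with $\sigma_1\ge1$ and $\sum_l\sigma_l\le k$, and put $V_r=\sum_{l>r}\sigma_l$.

Let $\mathcal G(\sigma)$ be the class of such laws in which every $\Sigma_{ii}\le1$ and the block of $\Sigma$ on the non-null coordinates has $l$th largest eigenvalue at most $\sigma_l$. Correlations involving null coordinates are unrestricted.

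Put $\varrho=4\sqrt{2L}$. The $i$th score is the $i$th coordinate divided by $\varrho$ and clipped to $[-1,1]$. Its *z-score* is $\varrho S_q/\sqrt n$. We take $T_q(u)=\sqrt{2n\log(1/u)}/\varrho$. These critical values are valid by Gaussian concentration, because a null z-score is a $1$-Lipschitz function of standard normal variables and has nonpositive mean.

**Theorem 4.** Let the law belong to $\mathcal G(\sigma)$, let $r\ge1$ be an integer, and let $\gamma\in(0,1)$. Suppose $n\ge CL^3r/\varepsilon$. With probability at least $1-\gamma-2\delta$, CUMIN makes every rejection that the non-private rule (2) makes when all z-scores are lowered by
$$\eta=CL^{7/2}\,\frac{\sqrt{r+V_r+m/\gamma}}{\varepsilon\sqrt n}.$$

The shift vanishes when $r+V_r+m/\gamma$ is smaller than $\varepsilon^2n$ by a sufficient polylogarithmic factor. The number of discoveries does not otherwise enter.

Say that a procedure *succeeds at effect size $\mu$* if, for every law in $\mathcal G(\sigma)$, its FDR is at most $1/5$ and it rejects each hypothesis with $\theta_i\ge\mu$ with probability at least $4/5$.

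**Theorem 5.** Let $0<\mu\le1$.

(a) CUMIN with $\alpha=1/5$ and $m=1$ succeeds at effect size $\mu$ whenever
$$n\ge CL^{7/2}\Big(\frac1{\mu^2}+\min_{r\ge1}\Big\{\frac r\varepsilon+\frac{\sqrt{r+V_r}}{\varepsilon\mu}\Big\}\Big).$$

(b) Suppose $\delta\le\varepsilon/\sqrt k$. Every $(\varepsilon,\delta)$-differentially private procedure that succeeds at effect size $\mu$, online or offline, has
$$n\ge\frac1{C\log2k}\Big(\frac1{\mu^2}+\min_{r\ge1}\Big\{r+\frac{\sqrt{r+V_r}}{\varepsilon\mu}\Big\}\Big).$$

The proofs are in Appendices E and F. To illustrate the theorem, fix $\varepsilon$, ignore logarithms, and take $c$ non-null features.

| Spectrum of the non-null features | Optimal sample size |
|---|---|
| Independent: $\sigma_l=1$ for $l\le c$ | $\mu^{-2}+\sqrt c/\mu$ |
| Power law: $\sigma_l\asymp c\,l^{-p}$ for $l\le c$, with $p>1$ | $\mu^{-2}+(c/\mu^2)^{1/(p+1)}$ |
| Rank $r$: $\sigma_l=c/r$ for $l\le r$ | $\mu^{-2}+\min\{r,\ \sqrt c/\mu\}$ |

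The guarantee of the sparse vector technique is the first line in all three cases. Under a power law, privacy costs only logarithmic factors for up to $n^p$ discoveries, rather than $n$. Low rank gives no help until $n$ reaches the rank. After that, the number of discoveries matters only through $\log k$.

### 4.3 Choice of the cutoff $h$

The cutoff $h$ in Definition 2 is $\varepsilon$ up to logarithms, and it cannot be raised to $2\varepsilon$. Any matrix whose rows are each repeated $\lfloor1/\varepsilon\rfloor$ times has $\ell_\lambda\le2\varepsilon$ for all $\lambda$. By group privacy, an algorithm that is accurate on all such matrices would privately test arbitrarily many features of about $\varepsilon n$ arbitrary records. For small $\delta$, this contradicts [BUV14].

For Gaussian data, we have not determined whether the term $r/\varepsilon$ in Theorem 5(a) can be reduced to $r$. Apart from logarithms, this is the only gap between the two bounds. We have also made no attempt to optimize constants, and those in Algorithm 1 are too large for practical use.

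## References

[BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.

[BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[BY01] Y. Benjamini, D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. Ann. Statist., 2001.

[CL23] E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. NeurIPS 2023.

[CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[DJY+24] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.

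[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[DS92] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[DSZ21] C. Dwork, W. Su, L. Zhang. Differentially private false discovery rate control. J. Privacy and Confidentiality, 2021.

[GLS+26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[H+08] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. PLoS Genetics, 2008.

[JM15] A. Javanmard, A. Montanari. On online control of false discovery rate. Preprint, 2015.

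[KDH23] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.

[KGX26] Q. Kuang, B. Gang, Y. Xia. Gaussian differentially private e-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.

[KMS21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[LJ05] J. Li, L. Ji. Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. Heredity, 2005.

[NT26] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602.

[NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. STOC 2026.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

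[XC23] X. Xia, Z. Cai. Adaptive false discovery rate control with privacy guarantee. JMLR, 2023.

[ZKC21] W. Zhang, G. Kamath, R. Cummings. PAPRIKA: private online false discovery rate control. ICML 2021. arXiv:2002.12321.

[ZRJ21] T. Zrnic, A. Ramdas, M. Jordan. Asynchronous online testing of multiple hypotheses. JMLR, 2021.

## A Auxiliary Lemmas

**Lemma 2.** Fix $\lambda>0$ and $\kappa\ge20K$.

(a) If $U$ is $\rho$-good and $|O|\le p<\rho$, then $G_{U\setminus O}\succeq(\rho-p)z_jz_j^\top$ for every $j\in U$.

(b) Appending columns cannot increase a weight or decrease $\omega$.

(c) Replacing one row changes $\omega$ by at most $1$, and changes the weight of each other row by at most $1/K$.

(d) If $\omega\le K$, then at most $K$ weights are below $1$. If $\ell_\lambda\le1/\kappa$, then $\omega=0$.

*Proof.* (a) Each deleted term is $\preceq G_U/\rho$, so $G_{U\setminus O}\succeq(1-p/\rho)G_U$.

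(b) The inequalities defining a good set pass to principal submatrices. So appending columns cannot decrease any $e_j$.

(c) By (a), a $\rho$-good set with the replaced row removed is $(\rho-1)$-good for both matrices. Hence $e'_j\le e_j+1$ for every other row, and $|\{e'_j>u+1\}|\le|\{e_j>u\}|+1$. The claims follow by symmetry.

(d) If $\omega\le K$, then $|\{e_j>K\}|\le|\{e_j>\omega\}|\le K$. If $\ell_\lambda\le1/\kappa$, then $[n]$ is $\kappa$-good. ∎

For rows $z_j$, weights $s_j\in[0,1]$, a vector $a$ and a column $y$, define
$$G=\lambda I+\sum_js_jz_jz_j^\top,\qquad\ell_j=z_j^\top G^{-1}z_j,\qquad g_j=1+z_j^\top G^{-1}\Big(a-\sum_ls_lz_l\Big),$$
$$\beta(y)=G^{-1}\sum_js_jy_jz_j,\qquad r_j(y)=y_j-z_j^\top\beta(y),\qquad M(y)=\sum_js_jg_jy_j,$$
$$\mathrm{RSS}(y)=\sum_js_jy_j^2-\beta(y)^\top G\beta(y)=\min_\beta\Big\{\sum_js_j(y_j-z_j^\top\beta)^2+\lambda\|\beta\|^2\Big\}.$$
Step 2 computes $\hat S_t=M(x_t)$. Rows of weight zero do not affect $M$.

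**Lemma 3.** (a) Lowering weights cannot decrease $\ell_j$ or increase $\mathrm{RSS}(y)$. Moreover,
$$\frac{\partial g_j}{\partial s_l}=-(z_j^\top G^{-1}z_l)\,g_l,\qquad\frac{\partial M(y)}{\partial s_l}=g_l\,r_l(y).$$

(b) Append a column $x$ to the matrix and the entry $M(x)+\zeta$ to $a$, keeping the weights fixed. Put $\tau=\lambda+\mathrm{RSS}(x)$ and $\phi(y)=\sum_js_jy_jr_j(x)$. The new values are
$$\ell_j+\frac{r_j(x)^2}\tau,\qquad g_j+\frac{r_j(x)\zeta}\tau,\qquad M(y)+\frac{\phi(y)\zeta}\tau,\qquad\mathrm{RSS}(y)-\frac{\phi(y)^2}\tau.$$

(c) If all $|y_j|\le1$ and $\sum_js_j\le n$, then $0\le\mathrm{RSS}(y)\le n$ and $|r_j(y)|\le1+\sqrt{n\ell_j}$.

*Proof.* (a) Monotonicity is immediate from the definitions. The derivatives follow from $\partial G^{-1}/\partial s_l=-G^{-1}z_lz_l^\top G^{-1}$.

(b) The Schur complement of $G$ in the enlarged matrix $G_+$ is $\tau$. Block inversion gives
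$$(v,v_0)^\top G_+^{-1}(w,w_0)=v^\top G^{-1}w+\frac{(v_0-v^\top\beta(x))(w_0-w^\top\beta(x))}\tau.$$
Substituting the definitions gives the formulas for $\ell_j$, $g_j$ and RSS. The formula for $M$ follows from the one for $g_j$.

(c) We have $\beta(y)^\top G\beta(y)\le\sum_js_jy_j^2\le n$. Now apply Cauchy–Schwarz to $z_j^\top\beta(y)$. ∎

Say that a call $\mathrm{Ask}(z)$ *misses* if $|z|\ge L$ and the output is not the sign of $z$. Each call misses with probability at most $2e^{-L}$. There are at most $2k$ calls, so with probability at least $1-\delta/4$ none misses.

**If no call misses, then every round is stable.** Indeed, an outlier score of at least $K$ in Step 1 gives $z\ge L$, so $Z$ is emptied. If $Z$ has just been emptied, or if $B\ge k$, then the matrix in Step 2 has at most $B$ columns. In that case $\ell_\lambda\le B/\lambda=1/\kappa$, so $\omega=0$.

## B Proof of Theorem 1

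The next lemma shows that Ask need only be charged when it returns $0$. This is the target-charging idea of [CL23]. Charges of varying size also appear in [NT26].

**Lemma 4.** Let $P_z$ be the law of $\mathrm{Ask}(z)$. If $p\ge1$ and $p|d|\le1/4$, then
$$\mathbb E_{Y\sim P_z}\Big[\Big(\frac{P_z(Y)}{P_{z-d}(Y)}\Big)^p\exp\big(-8p^2d^2\,\mathbf 1\{Y=0\}\big)\Big]\le1.$$

*Proof.* Let $\psi(z)=\log(1+2\cosh z)$, so that $P_z(0)=e^{-\psi(z)}$. We have $|\psi'|\le1$ and
$$\psi''(z)=\frac{4+2\cosh z}{(1+2\cosh z)^2}\le2P_z(0).$$
With $P^*=P_{z+pd}(0)$, the expectation equals
$$\exp\big(\psi(z+pd)-(1+p)\psi(z)+p\psi(z-d)\big)\cdot\big(1-P^*(1-e^{-8p^2d^2})\big).$$
The interval between $z-d$ and $z+pd$ has length at most $1/2$, so $\psi''\le2e^{1/2}P^*\le4P^*$ on it. By Taylor's theorem, the first factor is at most $\exp(2(p^2+p)d^2P^*)\le\exp(4p^2d^2P^*)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the second factor is at most $\exp(-4p^2d^2P^*)$. ∎

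Fix neighbors $D,D'$. We may assume that the analyst is deterministic. Given the transcript so far, each new entry has law $\mathrm{Ask}(z)$ or, after division by $b\sqrt B$, law $N(z,1)$. In both cases $z$ is determined by the transcript and the database. Let $d$ be the difference between its values under $D$ and $D'$.

Run the algorithm on $D$, and stop just before Step 3 of the first round in which (3) fails. Whether (3) fails is determined by the transcript at that moment. By Lemma 1(a) and the bound on misses, the run is stopped with probability at most $\delta/2$.

Before stopping, $|d|\le1/b$ in Step 1 by Lemma 2(c), and $|d|\le32/b$ in Steps 3 and 4 by (3). Put $p=2L/\varepsilon$. Then $p|d|\le64/300<1/4$.

Let $\Lambda$ be the accumulated log-likelihood ratio. Let $Q$ be the sum of $8d^2$ over calls to Ask that return $0$, plus the sum of $d^2$ over Gaussian draws. For a Gaussian draw, the $p$th moment of the likelihood ratio is $e^{p(p+1)d^2/2}\le e^{p^2d^2}$. Together with Lemma 4, this shows that the stopped process $\exp(p\Lambda-p^2Q)$ is a supermartingale. By Markov's inequality, its final value is at most $e^L$ except with probability $e^{-L}\le\delta/2$.

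In each phase, Step 1 returns $0$ at most once. By (3), the stored rounds of the phase contribute at most $9\cdot1024/b^2$ to $Q$. There are at most $2L$ phases, so $Q\le2L\cdot10^4/b^2$. Therefore, with probability at least $1-\delta$, the run is never stopped and
$$\Lambda\le\frac Lp+pQ\le\frac\varepsilon2+\frac{4\varepsilon}9<\varepsilon.\qquad∎$$

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** With probability at least $1-\delta$, no call misses and the conclusion of Lemma 1(b) holds. Assume this event. Since $2bL\le K$,
$$S_t\le T_t\ \Rightarrow\ Y_t=-1,\qquad S_t\ge T_t+24K\sqrt B\ \Rightarrow\ Y_t=1.\tag{4}$$
This proves (a).

Since $24\sqrt{50}<170$, part (b) follows from (4) if $B\le50E$ through round $t$. We show this by induction over the rounds. While $B\le50E$, (4) implies that every stored column has $T_u<S_u<T_u+\Delta$. Hence $c_{\rm eff}(Z)\le E$, or $c_{\rm ad}(Z)\le E$ under the adaptive tuning. It suffices to show that $B$ is not doubled when $B\ge25E$.

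Let $\lambda^*\ge n$ be a value of $\lambda$ as in Definition 2. Under the standard tuning $\ell_{\lambda^*}(Z)\le\min\{h,E/n\}$, and under the adaptive tuning $\ell_{\lambda^*}(Z)\le\min\{h,\sqrt E/n\}$. In both cases $\ell_{\lambda^*}(Z)\le1/(5\kappa)$. The monotonicity of $\ell_\lambda$ and of $\lambda\ell_\lambda$ gives
$$\ell:=\ell_\lambda(Z)\le\max\{\ell_{\lambda^*}(Z),\,E/\lambda\}\le\frac1{5\kappa}.$$
By Lemma 3(b,c), with all weights equal to $1$,
$$\ell_\lambda([Z,x_u])\le\ell+\frac{(1+\sqrt{n\ell})^2}\lambda\le3\ell+\frac2{B\kappa}\le\frac1\kappa.$$
So $\omega=0$. The argument of Ask in Step 1 is then at most $-L$, and $B$ is not doubled. ∎

**Proof of Theorem 3.** (a) For each hypothesis $q$ in the pool, let $J_q$ be the least $l\le m$ with $S_q>T_q(l\alpha_0)$, and let $J_q=\infty$ if there is none. On the event of Theorem 2, every $q\in\mathcal R(t)$ has $J_q\le|\mathcal R(t)|$. Hence
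$$\sup_t\mathrm{FDP}(t)\le\sum_{q\in\mathcal H^0}\frac1{J_q}.$$
For a null $q$ we have $\Pr(J_q\le l)\le l\alpha_0$. Summation by parts gives
$$\mathbb E\frac1{J_q}=\sum_{l<m}\frac{\Pr(J_q\le l)}{l(l+1)}+\frac{\Pr(J_q\le m)}m\le\alpha_0H_m.$$
Thus $\mathbb E\sup_t\mathrm{FDP}(t)\le k\alpha_0H_m+\delta=\alpha$.

(b) The threshold (2) is nonincreasing in the number of earlier rejections. Both inclusions therefore follow from Theorem 2 by induction over the rounds. The last sentence holds because $T_u\ge T_{q_u}(m\alpha_0)$ and $c_{\rm eff}$ is monotone in the set of columns. ∎

## D Proof of Lemma 1

**Setup.** Assume that $D$ and $D'$ differ only in record $n$. Add a row $n+1$ holding the scores of $D'_n$. For a round $u$, define three objects.

- The vector $s^u$ holds the Step 2 weights under $D$, with $0$ in coordinate $n+1$.
- The vector $\tilde s^u$ holds the Step 2 weights under $D'$, with the weight of $D'_n$ in coordinate $n+1$ and $0$ in coordinate $n$.
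- The set $A_u$ is $\{j:s^u_j+\tilde s^u_j>0\}$.

Then $\hat S_u$ and $\hat S'_u$ are the values of $M(x_u)$ at the weights $s^u$ and $\tilde s^u$, with the same stored columns and the same $a$.

Fix a stable round $t$. Let $u_1<\dots<u_d$ be the rounds stored earlier in its phase, and put $u_{d+1}=t$. Below, $u$ ranges over these rounds. By Lemma 2, each of them is stable and has outlier score at most $K$ under $D'$. Also, $s^u$, $\tilde s^u$ and $A_u$ are nonincreasing in $u$.

Let $O=\{j:\min(s^t_j,\tilde s^t_j)<1\}$. It consists of $n$, $n+1$ and at most $2K$ other rows. Call a weight vector *admissible* if it equals $1$ outside $O$ and has sum at most $n$. All convex combinations of $(1,\dots,1,0)$, the $s^u$ and the $\tilde s^u$ are admissible. For admissible weights, the quantity $\tau$ of Lemma 3 lies in $[\lambda,2\lambda]$.

Put $\pi_n=\pi_{n+1}=1$, put $\pi_j=1/K$ on the rest of $O$, and put $\pi_j=0$ elsewhere. By Lemma 2(c),
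$$|s^u_j-\tilde s^u_j|\le\pi_j\mathbf 1\{j\in A_u\},\qquad\sum_j\pi_j\le4.\tag{5}$$

**Step 1: leverage is small.** For admissible weights and any subset of the columns in the round-$u$ matrix,
$$\ell_j\le2/\kappa\quad\text{for all }j\in A_u.\tag{6}$$
Indeed, $j$ has positive weight under $D$ or $D'$, so it lies in a $(\kappa-2K)$-good set $U$. Lemma 2(a) gives
$$G\succeq G_{U\setminus O}\succeq(\kappa-4K-2)z_jz_j^\top\succeq\tfrac\kappa2z_jz_j^\top.$$
This inequality passes to subsets of the columns.

Now take any nonincreasing sequence of admissible weight vectors, one for each $u$. Compute $r_j(x_u)$ and $\tau_u$ with those weights and the columns stored before $u$. Imagine alternately lowering the weights and appending the next column. By Lemma 3, $\ell_j$ starts at $0$, never decreases, and jumps by $r_j(x_u)^2/\tau_u$ when $x_u$ is appended. Applying (6) at the last $u$ with $j\in A_u$ gives
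$$\sum_{u:\,j\in A_u}\frac{r_j(x_u)^2}{\tau_u}\le\frac2\kappa.\tag{7}$$

**Step 2: the accumulated noise is small.** For each phase and each row $j$, let $N_j$ be the running sum of $r_j(x_u)\zeta_u/\tau_u$ over the stable stored rounds $u$ with $j\in A_u$, computed with the weights $s^u$. Each coefficient is determined before $\zeta_u$ is drawn. By (7), the conditional variances sum to at most
$$\frac{b^2B}\lambda\cdot\frac2\kappa=\frac{2b^2}{\kappa^2}.$$
Apply (1) and a union bound. Except with probability $2k(n+1)e^{-L^2/4}\le\delta/4$, all these martingales satisfy
$$|N_j|\le bL/\kappa\le1\quad\text{at all times.}\tag{8}$$
Assume (8) from now on.

**Step 3: the factors $g_j$ stay bounded.** Consider the following path of configurations, which starts with no columns and weights $(1,\dots,1,0)$.

- For $i=1,\dots,d$, move the weights linearly to $s^{u_i}$, and then append $x_{u_i}$ together with its entry of $a$.
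- Move the weights linearly to $s^t$.
- Finally, move them linearly to $\tilde s^t$.

When $x_u$ is appended, its entry of $a$ is $M(x_u)+\zeta_u$, so Lemma 3(b) applies with $\zeta=\zeta_u$. The weights travel $\ell_1$-distance at most $K$ before the final segment, by Lemma 2(d). They travel at most $4$ on the final segment, by (5).

Call a row *live* at a point of the path if no column has been appended yet, or if it belongs to $A_u$ for the most recently appended $x_u$. A live row was live at all earlier points, and it has $\ell_j\le2/\kappa$ by (6). Every row whose weight is moving is live.

Let $\Gamma$ be the supremum of $|g_j|$ over all points of the path and all rows live there. It is finite by continuity. For a live row, $g_j$ started at $1$, and its jumps so far sum to a value of $N_j$. Between jumps, Lemma 3(a) gives
$$|\partial g_j/\partial s_l|\le\sqrt{\ell_j\ell_l}\,|g_l|\le2\Gamma/\kappa$$
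for every moving weight $s_l$. Therefore
$$\Gamma\le2+\frac{2(K+4)}\kappa\,\Gamma\le2+\frac\Gamma2,$$
and so $\Gamma\le4$.

**Step 4: sensitivity.** For $v\in[0,1]$, let $r^v_j(x_u)$ be the residual at the weights $vs^u+(1-v)\tilde s^u$. Apply Step 3 with $u$ in place of $t$. Lemma 3(a) and (5) give
$$|\hat S_u-\hat S'_u|\le4\int_0^1\sum_j\pi_j\,\mathbf 1\{j\in A_u\}\,|r^v_j(x_u)|\,dv.$$
For fixed $v$, these weights are admissible and nonincreasing in $u$. So (7) yields
$$\sum_{u:\,j\in A_u}r^v_j(x_u)^2\le4\lambda/\kappa=4B.$$
By Minkowski's inequality,
$$\Big(\sum_u(\hat S_u-\hat S'_u)^2\Big)^{1/2}\le4\cdot4\cdot2\sqrt B=32\sqrt B.$$
This proves (a).

**Step 5: accuracy.** Take $D'=D$, and fix a column $y$ with entries in $[-1,1]$. Follow $M(y)$ along the path of Step 3 without its final segment. It starts at $\sum_{j\le n}y_j$. For $y=x_t$, it ends at $\hat S_t$.

By Lemma 3(a,c), (6) and $n/\kappa\le B$, every moving weight has
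$$|\partial M(y)/\partial s_l|\le4\big(1+\sqrt{2n/\kappa}\big)\le10\sqrt B.$$
The changes of weights therefore contribute at most $10K\sqrt B$. It remains to show that the sum of the jumps,
$$\sum_u\phi_u(y)\zeta_u/\tau_u,\tag{9}$$
is at most $bL\sqrt B$ in absolute value. We regard (9) as a running sum over the stable stored rounds of the phase.

*Pool model.* Let $y$ be the column of a fixed pool member. Along the path, $\mathrm{RSS}(y)$ starts at most at $n$, never increases, and drops by $\phi_u(y)^2/\tau_u$ at each jump. The conditional variances in (9) thus sum to at most $b^2Bn/\lambda\le b^2B$. By (1), the desired bound holds at all times, for all pool members and all phases, except with probability $2k^2e^{-L^2/2}\le\delta/4$.

*Adaptive tuning.* The sum (9) equals $\sum_{j\le n}y_j\tilde N_j$, where $\tilde N_j=\sum_us^u_jr_j(x_u)\zeta_u/\tau_u$. The argument of Step 2 shows that all $|\tilde N_j|\le bL/\kappa$ at all times, except with probability $\delta/4$. Then (9) is at most $nbL/\kappa\le bL\sqrt B$ in absolute value, for all $y$ simultaneously.

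Adding the failure probability of (8) proves (b). ∎

## E Proof of Theorem 4

Put $V=V_r+m/\gamma$. Let $\mathcal A$ consist of the non-null coordinates, together with the null coordinates whose unclipped sum exceeds $\varrho\,T_q(m\alpha_0)$. The expected number of such nulls is at most $km\alpha_0\le m$. So there are at most $m/\gamma$ of them, except with probability $\gamma$.

Let $P$ be the projection onto the top $r$ eigenvectors of the non-null block, or onto all of them if there are fewer. On the event above, $\operatorname{tr}(\Sigma_{\mathcal A}(I-P))\le V$.

**The effective number of $\mathcal A$.** The set $\mathcal A$ depends only on the sample mean $\bar\xi$, which is independent of the centered data. Condition on $\bar\xi$. The unclipped data on $\mathcal A$ are $X=\mathbf 1\bar\xi_{\mathcal A}^\top+Y$, where $Y$ is distributed as a matrix of i.i.d. $N(0,\Sigma_{\mathcal A})$ rows after centering.

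Let $\lambda=\max\{n,\,64L^2V/h\}$ and $H=Y(\lambda I+Y^\top Y)^{-1}Y^\top$. Since $X^\top X=n\bar\xi_{\mathcal A}\bar\xi_{\mathcal A}^\top+Y^\top Y$ and $\varrho\ge1$,
$$\ell_\lambda(X/\varrho)\le\ell_\lambda(X)\le\frac2n+2\max_jH_{jj}.$$

We have $H\mathbf 1=0$, and the law of $H$ is invariant under rotations of $\mathbf 1^\perp$. Its eigenvectors in $\mathbf 1^\perp$ may therefore be taken to be uniformly distributed on the unit sphere of that space. A coordinate of such a vector exceeds $\sqrt{8L/n}$ in absolute value with probability at most $2e^{-2L}$. Hence $\max_jH_{jj}\le(8L/n)\operatorname{tr}H$, except with probability $2n^2e^{-2L}\le\delta/8$.

By the Eckart–Young theorem,
$$\operatorname{tr}H\le r+\|Y(I-P)\|_F^2/\lambda.$$
Centering cannot increase this Frobenius norm. Before centering, its square is a weighted sum of at most $nk$ squared standard normal variables, with total weight at most $nV$. So the square is at most $2LnV$, except with probability $2nke^{-L}\le\delta/8$. Altogether,
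$$\ell_\lambda(X/\varrho)\le\frac{18Lr}n+\frac{32L^2V}\lambda.$$

The assumption on $n$ gives $n\ge36Lr/h$, so the right side is at most $h$. If $\lambda=n$, then $\lambda\ell_\lambda\le18Lr+32L^2V$. Otherwise $\lambda\ell_\lambda\le\lambda h=64L^2V$. Thus
$$c_{\rm eff}(X/\varrho)\le E:=64L^2(r+V).$$

**Clipping.** Let $\Delta=170K\sqrt E$. We prove the theorem with $\eta=4\varrho\Delta/\sqrt n$, which has the stated order. If $\Delta>n/4$, then all lowered statistics are negative and there is nothing to prove. So assume $\Delta\le n/4$.

Since $\alpha_0\ge\delta/k^2\ge e^{-L}$, all thresholds lie in $(0,\sqrt n/4]$. A column with $T_u<S_u<T_u+\Delta$ therefore has $0<S_u<n/2$.

Except with probability $2nke^{-L}\le\delta/8$, every data entry is within $\varrho/4$ of its mean. On that event, a coordinate with $|\theta_i|>3\varrho/4$ has a statistic that is negative or at least $n/2$, and no other coordinate is clipped. So every column with $T_u<S_u<T_u+\Delta$ is unclipped, and hence is a column of $X/\varrho$.

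Theorem 3(b) now applies. The failure probabilities sum to at most $\gamma+2\delta$. ∎

## F Proof of Theorem 5

**Part (a).** Apply Theorem 4 with $\gamma=1/20$ and the minimizing $r$. Suppose $\theta_i\ge\mu$. On the clipping event of Appendix E, the $i$th z-score is at least $\sqrt n\mu$ plus a centered normal variable of variance at most $1$. That variable is below $-2$ with probability less than $0.03$. The non-private threshold for a z-score is at most $\sqrt{2L}$, and the assumed sample size gives $\sqrt n\mu>2+\eta+\sqrt{2L}$. So the hypothesis is rejected with probability at least $1-1/20-2\delta-0.03\ge4/5$. Theorem 3(a) controls the FDR.

**Part (b).** We use the tracing argument of [DSS+15, CWZ23], in a form that allows dependent rows.

**Lemma 5.** Let $\theta_1,\dots,\theta_c$ be i.i.d. with density $f(\theta)=(3\mu)^{-1}\exp(-\operatorname{dist}(\theta,[0,\mu])/\mu)$. Let an $n\times c$ matrix have columns $\theta_i\mathbf 1+y_i$, where the $y_i\sim N(0,W)$ are i.i.d. and independent of $\theta$, and $W$ is positive definite. Suppose $R\in\{0,1\}^c$ is $(\varepsilon,\delta)$-differentially private in the rows, with $\delta\le\varepsilon/\sqrt c$. Then
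$$\Phi:=\mathbb E\sum_iR_i\big(\mathbf 1\{\theta_i>\mu\}-\mathbf 1\{\theta_i<0\}\big)\le4\varepsilon\mu\sqrt c\,\sum_{j=1}^n\sqrt{(W^{-1})_{jj}}.$$

*Proof.* The bracket equals $-\mu f'(\theta_i)/f(\theta_i)$. Integrating by parts in $\theta_i$ and differentiating the Gaussian likelihood gives
$$\Phi=\mu\sum_j\mathbb E\sum_iR_iw_{ij},\qquad w_{ij}=(W^{-1}y_i)_j.$$

Fix $j$, and put $v=(W^{-1})_{jj}$ and $F(R)=\sum_iR_iw_{ij}$. The variables $w_{ij}$, $i\le c$, are i.i.d. $N(0,v)$. Since $\operatorname{Cov}(W^{-1}y_i,y_i)=I$, they are independent of all rows other than row $j$.

Let $R'$ be the output when row $j$ is replaced by zeros. Then $\mathbb EF(R')=0$ and $\mathbb E|F(R')|\le\sqrt{cv}$. Condition on $\theta$ and the data, and apply Definition 1 to the positive and negative parts of $F$. Both parts are bounded by $\sum_i|w_{ij}|$. This gives
$$\mathbb EF(R)\le\mathbb EF(R')+(e^\varepsilon-1)\,\mathbb E|F(R')|+2\delta\,\mathbb E\sum_i|w_{ij}|\le2\varepsilon\sqrt{cv}+2\delta c\sqrt v\le4\varepsilon\sqrt{cv}.$$
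Summing over $j$ completes the proof. ∎

Fix a successful private procedure. We use $c$ active coordinates with means drawn from $f$, and set the other coordinates identically to zero.

Suppose the active covariance has diagonal at most $1$ and eigenvalues bounded by the $\sigma_l$. By interlacing, the law is in $\mathcal G(\sigma)$ for every $\theta$. The number of false rejections among the active coordinates is at most $c\cdot\mathrm{FDP}$, and $\Pr(\theta_i>\mu)=1/3$. Hence
$$\Phi\ge\frac45\cdot\frac c3-\frac c5=\frac c{15}.\tag{10}$$

*Independent features.* For $d\le k$ with $\sigma_d>0$, take $c=d$ and active covariance $\min\{1,\sigma_d\}I$. Lemma 5, with $W=\min\{1,\sigma_d\}I$, and (10) give
$$d\min\{1,\sigma_d\}\le(60\varepsilon\mu n)^2.\tag{11}$$

*Hidden factors.* Suppose $d\ge2n+2$ and $\sigma_d\ge1$. Take $c=\lfloor d\sigma_d\rfloor$, so that $d\le c\le k$. Let $U$ be an $n\times d$ matrix and $A$ a $c\times d$ matrix, all entries being independent standard normal. Put $x=\sqrt{2\log(200k)}$ and $\chi=(2+x)^2$. The active data are
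$$\mathbf 1\theta^\top+UA^\top/\sqrt{\chi d}.$$

Given $A$ and $\theta$, the rows are i.i.d. Gaussian with covariance $AA^\top/(\chi d)$, which has rank at most $d$. By standard Gaussian norm bounds, with probability at least $0.99$ every row of $A$ has norm at most $\sqrt d+x$, and $\|A\|\le2\sqrt c+x$. In that case the covariance has diagonal at most $1$ and norm at most $\sigma_d$, so (10) applies. Averaging over $A$ gives
$$\Phi\ge0.99\,c/15-0.01\,c\ge c/20.$$

Given $U$ instead, the columns have the form required by Lemma 5, with $W=UU^\top/(\chi d)$. The mean of the inverse Wishart distribution gives
$$\mathbb E(W^{-1})_{jj}=\frac{\chi d}{d-n-1}\le2\chi.$$
Averaging Lemma 5 over $U$, we get $c/20\le4\varepsilon\mu n\sqrt{2\chi c}$. Hence
$$d\sigma_d\le C(\varepsilon\mu n)^2\log2k.\tag{12}$$

*Conclusion.* Let $r=\min\{|\{l:\sigma_l\ge1\}|,\ 2n+2\}$, which is at least $1$. By (11), $r\le(60\varepsilon\mu n)^2$. Every $d>r$ has either $\sigma_d<1$ or $d>2n+2$, so the bound (12) holds for all $d>r$, by (11) in the first case. Dividing by $d$ and summing gives $V_r\le C(\varepsilon\mu n\log2k)^2$. Therefore
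$$r+\frac{\sqrt{r+V_r}}{\varepsilon\mu}\le Cn\log2k.$$

Finally, take a single active coordinate with variance $1$ and mean either $0$ or $\mu$. A successful procedure rejects it with probability at most $1/5$ in the first case and at least $4/5$ in the second. Pinsker's inequality gives $n\ge1/\mu^2$. Adding the last two bounds proves (b). ∎
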